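# Approximating the Frequencies of a Controlled Process by a Hidden Markov Chain with Boundedly Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a process of length $N$ on a finite set $S$, whose conditional law at each stage lies in a convex set $V_s$ attached to the current state. For $\varepsilon\in(0,1/2)$ we construct a hidden Markov chain that obeys the same constraints, and a coupling, such that (i) the hidden state changes $O(\varepsilon^{-2})$ times, at random dates, and (ii) for each statistic bounded by 1, the expected distance between its averages along the two processes is at most $\varepsilon$. The bound does not depend on $S$, $V$ or $N$, and no irreducibility is assumed. If the frequencies of the process are within $\eta$ of those of a given sequence in expected $\ell_1$ distance, a chain with $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ hidden states matches each such statistic of the sequence within $\eta+\varepsilon$. If the only constraint is to use observed transitions wherever there are any, $O(\varepsilon^{-2})$ hidden states suffice for every sequence. The number of changes has the optimal order, and the exponential bound is optimal up to the logarithm.

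## 1 Introduction

An adversary steers a process on a finite set $S$. At every stage he picks the lottery that selects the next state. He must pick it from a convex set $V_s$ attached to the current state $s$, and he may use the whole past. A statistician watches $N$ stages and computes averages along the play. Rosenberg, Solan and Vieille (2004), henceforth RSV, were led to this situation by stochastic games with partial monitoring. They asked whether the statistician's findings can be attributed to a simple strategy of the adversary.

Their basic problem starts from a sequence $\sigma=(s_0,\dots,s_N)$ and asks for a simple process such that

(i) its conditional laws are close to the empirical transitions $q^\sigma$ of the sequence;

(ii) its realized frequencies over $N$ stages are close to those of $\sigma$.

RSV solve it by concatenating at most $|S|$ Markov chains. Their proof needs $N>|S|^{|S|}$. The next example shows a difficulty that arises for shorter sequences.

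**Example 1.1** *Let $\sigma$ make $k$ round trips $0,1,\dots,r,\dots,1,0$, with $r$ much larger than $k$. Then $q^\sigma$ is the reflected simple random walk. Started at $0$, it travels a distance of order $\sqrt{kr}$ in $N=2kr$ stages, so it misses almost every state. Fitting a separate chain to each round trip gives the same walk.*

We show in Section 2 that the size of $S$ need not enter the number of pieces. For every sequence, $O(\varepsilon^{-2})$ pieces reproduce each bounded statistic within $\varepsilon$. The process uses only observed transitions, wherever there are any. It also satisfies (i) on average once $N$ exceeds a constant times $d/\varepsilon^3$, where $d$ is the number of distinct observed transitions.

Our main result concerns general constraints $V=(V_s)$. Here RSV use hidden Markov chains. They assume that the sets $V_s$ are polyhedra, that $V$ contains an irreducible transition function, that $\sigma$ is typical, and that $N$ is large given $V$. The following example of theirs shows that some assumption is needed.

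**Example 1.2** *At the first stage a fair coin sends the process to one of two absorbing states. Whichever sequence is observed, a new run has entirely different frequencies with probability $1/2$.*

What can be hoped for in general is therefore to reproduce the *law* of the frequencies. Theorem 3.2 does so for arbitrary convex constraints, and it has two consequences.

- Every admissible process is matched within $\varepsilon$, under one coupling that serves all bounded statistics, by an admissible hidden Markov chain with $O(\varepsilon^{-2})$ pieces (Corollary 3.3).
- If some admissible process, however complex, approximates the frequencies of $\sigma$ in $\ell_1$, then an admissible hidden Markov chain approximates each bounded statistic of $\sigma$ equally well, up to $\varepsilon$. Its total number of hidden states depends on $\varepsilon$ only (Corollary 3.4).

Propositions 2.6 and 3.8 give the corresponding lower bounds.

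Our statements differ from those of RSV in two respects. Our pieces end at random dates, while theirs end at fixed dates. We bound the expected error of each statistic, while they bound the relative error at each frequent state, and can make it arbitrarily small with $|S|$ pieces as $N$ grows. Thus our theorems do not contain theirs.

Earlier work on controlled processes falls into three groups. First, *expected* frequencies can always be matched by a Markov strategy (Derman and Strauch (1966); see Altman (1999) and Laroche et al. (2022)). Second, for a fixed model and $N\to\infty$, attainable frequencies are studied by Krass and Vrieze (2002), Mannor and Tsitsiklis (2005) and Brázdil et al. (2011). Third, for a single run of finite length, Markov strategies do not suffice (Mutti et al. (2023)). The usual remedy is to store the running value of a statistic (Brunick and Shreve (2013), Lazzati and Metelli (2025)), or the running frequency vector (Santos et al. (2026)). Such a memory is tied to one statistic, or grows with the model. We know of no earlier bound for all statistics that is uniform in the states, the transitions and the horizon.

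Our proofs apply the Derman–Strauch construction after adding a small random memory. Random clocks appear in Carr (1998), and sampling the play to save memory appears in Hansen et al. (2016). Hidden states are used to remove diffusive behavior in Chen et al. (1999). The main new ingredient is a set of *anchors*, whose size need not grow with $S$. A sample taken at an anchor both estimates the frequencies and makes the approximating chain regenerate.

## 2 The Basic Problem

We write $\Delta(X)$ for the set of probability distributions on a finite set $X$, and $\mu(f)=\sum_x\mu(x)f(x)$. A *statistic* is a function with values in $[-1,1]$.

### 2.1 Presentation

Let $\sigma=(s_0,\dots,s_N)$ be a sequence in $S$. Let $N_{s,t}$ count its transitions from $s$ to $t$, and put

$$N_s=\sum_tN_{s,t},\qquad \nu^\sigma(s,t)=\frac{N_{s,t}}N,\qquad q^\sigma(t\mid s)=\frac{N_{s,t}}{N_s}.$$

When $N_s=0$, the row $q^\sigma(\cdot\mid s)$ may be chosen freely. Let $d$ be the number of pairs with $N_{s,t}>0$.

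**Definition 2.1** *A* hidden Markov chain *is a homogeneous Markov chain $(\mathbf s_n,\mathbf z_n)$ on $S\times Z$, where $Z$ is a finite set of* hidden states. *The law of $\mathbf s_{n+1}$ given $(\mathbf s_n,\mathbf z_n)=(s,z)$ is denoted $q_z(\cdot\mid s)$. The chain has* at most $K$ pieces *if $\mathbf z_n$ changes at most $K-1$ times, a.s. It is* left-to-right *if $Z$ is a set of integers and $\mathbf z_n$ is non-decreasing.*

**Theorem 2.2** *For every finite $S$, every sequence $\sigma$ and every integer $m\ge1$, there is a left-to-right hidden Markov chain with at most $2m+1$ hidden states that starts at $s_0$ and satisfies the following.*

**B1** *$q_z(t\mid s)>0$ only if $q^\sigma(t\mid s)>0$.*

**B2** *For every statistic $f$ on $S\times S$,*
$$\mathbf E\Big(\frac1N\sum_{n<N}f(\mathbf s_n,\mathbf s_{n+1})-\nu^\sigma(f)\Big)^2\le\frac{32}m .$$

**B3** *$\displaystyle\frac1N\,\mathbf E\sum_{n<N}\|q_{\mathbf z_n}(\cdot\mid\mathbf s_n)-q^\sigma(\cdot\mid\mathbf s_n)\|_1\le\frac{4md}N$.*

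**Remark 2.3** *RSV point out that one may wish to fit longer blocks. Apply the theorem to the sequence of overlapping $k$-blocks of $\sigma$, choosing the free rows of $q^\sigma$ to respect overlaps. By **B1** the result is again a sequence of overlapping blocks. Hence each statistic of $(k+1)$-blocks is matched by $2m+1$ pieces of order $k$, with the error bound of **B2**, for every $k$.*

### 2.2 On Markov chains

The following construction is classical (see Altman (1999)). We give it in the form that we need.

Let $X$ and $\Lambda$ be finite sets of states and labels, and let $\dagger\notin X$. Consider any random sequence $(\mathbf x_0,\ell_0,\mathbf x_1,\dots,\ell_{N-1},\mathbf x_N)$ with $\mathbf x_n\in X$ and $\ell_n\in\Lambda$ for $n<N$, and with $\mathbf x_N=\dagger$. Set

$$\gamma(x,\ell,x')=\mathbf E\,|\{n:(\mathbf x_n,\ell_n,\mathbf x_{n+1})=(x,\ell,x')\}|,\qquad\gamma(x)=\sum_{\ell,x'}\gamma(x,\ell,x').$$

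The *projection* of the sequence is the Markov chain that has the same initial law and, in state $x$, draws $(\ell,x')$ with probability $\gamma(x,\ell,x')/\gamma(x)$. It runs until the time $T$ at which it reaches $\dagger$.

**Lemma 2.4** *Under the projection, $T$ has exponential tails, and each triple $(x,\ell,x')$ occurs $\gamma(x,\ell,x')$ times in expectation. In particular $\mathbf E[T]=N$, and the last triple has the same law as in the original sequence.*

**Proof.** Until time $T$ the projection stays in $X_+=\{x:\gamma(x)>0\}$. Let $p$ be its substochastic transition matrix on $X_+$, and $\alpha$ its initial law. Each $x\in X_+$ lies on a realization of the original sequence, and the rest of that realization is a path to $\dagger$ that the projection can follow. Hence $p$ has spectral radius less than 1. Counting arrivals in the original sequence gives $\gamma=\alpha+\gamma p$ on $X_+$. So $\gamma=\sum_{n\ge0}\alpha p^n$, which is the vector of expected visits of the projection. ∎

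### 2.3 Rearranging the sequence

We reorder $\sigma$ so that the exits from each state are evenly spread, as in a rotor walk (Holroyd and Propp (2010)). The last-exit argument is that of van Aardenne-Ehrenfest and de Bruijn (1951).

**Lemma 2.5** *There is a sequence $(x_0,\dots,x_N)$ with the same endpoints and transition counts as $\sigma$, whose counts $N^I_{s,t}$ and $N^I_s$ on any interval $I$ of stages satisfy*
$$\sum_{s,t}\big|N^I_{s,t}-N^I_s\,q^\sigma(t\mid s)\big|\le2d .$$

**Proof.** Give the $N_{s,t}$ copies of the transition $(s,t)$ the marks $k/N_{s,t}$, for $k=1,\dots,N_{s,t}$. List the exits from $s$ by increasing mark. Every observed transition has a copy marked 1, so we can break ties to make the list end with the last exit of $\sigma$ from $s$. Start at $s_0$, and always take the first unused exit from the current state.

By the balance between entries and exits, this walk can get stuck only at $s_N$. At that moment every state has as many unused entries as unused exits, and $s_N$ has none. Suppose that some state has an unused exit. Among such states, let $s$ be the one whose last exit in $\sigma$ comes latest, and let $(s,t)$ be that exit. Its last copy is unused, so $t$ has an unused entry, and hence an unused exit. Therefore $t\ne s_N$, and $\sigma$ leaves $t$ after it last leaves $s$. This contradicts the choice of $s$. So the walk uses all $N$ transitions.

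For each initial part of the list at $s$ there is $u\in[0,1]$ such that, for all $t$, this part contains between $uN_{s,t}-1$ and $uN_{s,t}$ copies of $(s,t)$. The exits used during $I$ form the difference of two initial parts. Thus for some $u'$ we have $|N^I_{s,t}-u'N_{s,t}|\le1$ for each of the $d_s$ observed successors $t$ of $s$. It follows that

$$\sum_t|N^I_{s,t}-N^I_sq^\sigma(t\mid s)|\le\sum_t|N^I_{s,t}-u'N_{s,t}|+|u'N_s-N^I_s|\le2d_s .$$

Sum over $s$. ∎

### 2.4 Proof of Theorem 2.2

If $m>N$, follow $\sigma$ deterministically with $\mathbf z_n=n$. Assume now that $m\le N$.

Take $(x_n)$ from Lemma 2.5. Cut the stages $0,\dots,N-1$ into $m$ consecutive blocks, of lengths $1\le L_j\le2N/m$. Draw $U_j$ uniformly from $\{1,\dots,L_j\}$. Set $\mathbf z_n=2j-1$ in the first $U_j$ stages of block $j$, and $\mathbf z_n=2j$ in its other stages.

Our chain is the projection of the sequence of states $(x_n,\mathbf z_n)$ with labels $x_{n+1}$. At time $T$ it moves to $(s_N,2m+1)$, and from then on it follows $q^\sigma$. At pairs $(s,z)$ that are never reached we also use $q^\sigma$. The chain is left-to-right and satisfies **B1**.

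We next prove **B3**. Before projection, each hidden state $z\le2m$ occupies a random interval $I$ of stages. By Lemma 2.5,

$$\sum_s\gamma(s,z)\,\|q_z(\cdot\mid s)-q^\sigma(\cdot\mid s)\|_1=\sum_{s,t}\Big|\mathbf E\big[N^I_{s,t}-N^I_sq^\sigma(t\mid s)\big]\Big|\le2d .$$

Summing over $z$ and using Lemma 2.4 gives **B3**.

We turn to **B2**. Let $D_z$ be the time that the chain spends in the hidden state $z$. Let $h(s,z)$ be the expected remaining time in $z$ from $(s,z)$, including the current stage. By the Markov property,

$$\mathbf E[D_z^2]\le2\sum_s\gamma(s,z)h(s,z).\tag{1}$$

We claim that $\mathbf E[D_z^2]\le2L_j\mathbf E[D_z]$ for both hidden states of block $j$.

Let $z=2j-1$. Before projection, each stage of the block is the last one in $z$ with probability $1/L_j$. If the block visits $s$ exactly $r$ times, then $\gamma(s,z)\le r$, while the expected number of departures from $z$ at $s$ is $r/L_j$. So the chain leaves $z$ with probability at least $1/L_j$ at every step. Thus $h\le L_j$, and (1) gives the claim.

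Let $z=2j$. Each stage of the block except the first is the first one in $z$ with probability $1/L_j$. So the probability $\rho(s)$ of entering $z$ at $s$ satisfies $\gamma(s,z)\le L_j\rho(s)$. By Lemma 2.4, $\rho$ is unchanged by projection. Since $\sum_s\rho(s)h(s,z)=\mathbf E[D_z]$, the claim again follows from (1).

As $\mathbf E[D_{2j-1}+D_{2j}]=L_j$, we obtain $\mathbf E(D_{2j-1}+D_{2j})^2\le4L_j^2$. The chain enters each block at a deterministic pair $(s,2j-1)$, so its passages through different blocks are independent. The sum $\sum_{n<T}f(\mathbf s_n,\mathbf s_{n+1})$ therefore has variance at most $4\sum_jL_j^2\le8N^2/m$. Its mean is $N\nu^\sigma(f)$, by Lemma 2.4.

The choice $f=1$ gives $\mathbf E(T-N)^2\le8N^2/m$. Stopping the sum at $N$ instead of $T$ changes it by at most $|T-N|$. The triangle inequality in $L^2$ now yields **B2**. ∎

### 2.5 The number of pieces is optimal

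We use Khintchine's inequality: for independent uniform signs $\epsilon_i$, one has $\mathbf E|\sum_i\epsilon_iu_i|\ge\|u\|_2/\sqrt2$ (Szarek (1976)).

The next bound allows the hidden state to be updated by any rule. It therefore also covers pieces that end at fixed dates.

**Proposition 2.6** *Let $K\ge1$, $r=6K$, and let $L$ be a positive multiple of 4. Let $\sigma$ spend $L$ stages in each of the states $1,\dots,r$ in turn, with $N=rL$ and $s_N=r$. Let $(\mathbf s_n,\mathbf z_n)$ be a process in which $\mathbf s_{n+1}$ has conditional law $q_{\mathbf z_n}(\cdot\mid\mathbf s_n)$ given the past. If **B1** holds and $\mathbf z_n$ changes at most $K-1$ times, then some statistic $f$ satisfies*
$$\mathbf E\Big|\frac1N\sum_{n<N}f(\mathbf s_n,\mathbf s_{n+1})-\nu^\sigma(f)\Big|\ge\frac1{84\sqrt K}.$$

**Proof.** The process never returns to a state that it has left. Let $T_s$ be the number of stages $n<N$ spent in $s$, and call $s$ *accurate* if $|T_s-L|<L/4$.

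Condition on the past when $s$ is entered, with hidden state $z$, and put $\alpha=q_z(s\mid s)$. The probability of leaving $s$ after exactly $t$ stages, all of them with hidden state $z$, is at most $\alpha^{t-1}(1-\alpha)\le1/t$. The sum of $1/t$ over $|t-L|<L/4$ is at most $2/3$. The hidden state changes during at most $K-1$ of the sojourns, and at most one sojourn is unfinished at time $N$. So the expected number of accurate states is at most $2r/3+K=5r/6$.

The number $J\le r$ of inaccurate states thus satisfies $\mathbf E\sqrt J\ge\mathbf E[J]/\sqrt r\ge\sqrt r/6$. Take $f(s,t)=\epsilon_s$. On average over the signs, the expected error is at least

$$\frac1{\sqrt2\,N}\cdot\frac L4\cdot\frac{\sqrt r}6=\frac1{24\sqrt{12K}}\ge\frac1{84\sqrt K}.\qquad∎$$

## 3 The General Problem

### 3.1 Presentation

It is convenient to let each stage produce an *outcome* $\omega$ in a finite set $\Omega$, which determines the next state $\omega^+\in S$. The choice $\Omega=S$ gives frequencies of states, and $\Omega=S\times S$ gives frequencies of transitions. In a Markov decision process, an outcome may be a triple (state, action, next state).

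For each $s$, let $V_s\subseteq\Delta(\Omega)$ be non-empty and convex.

**Definition 3.1** *A $V$-*process *is a random sequence $(\mathbf s_0,\omega_0,\dots,\omega_{N-1})$ such that, with $\mathbf s_{n+1}=\omega_n^+$, the conditional law $\mathbf y_n$ of $\omega_n$ given the past lies in $V_{\mathbf s_n}$. A* hidden $V$-Markov chain *draws $(\omega_n,\mathbf z_{n+1})$ from a law that depends only on $(\mathbf s_n,\mathbf z_n)$, and whose marginal $\mathbf y_n$ on $\Omega$ lies in $V_{\mathbf s_n}$.*

By convexity, a hidden $V$-Markov chain generates a $V$-process. Pieces are counted as in Definition 2.1. The running frequencies are

$$F_n(\omega)=\frac1N\,|\{k<n:\omega_k=\omega\}| .$$

**Theorem 3.2** *Let $m\ge16$ be an integer, $C\ge1$ and $\nu\in\Delta(\Omega)$. Given a $V$-process of any length $N$, set*
$$\delta=\mathbf E\sum_\omega\max\{F_N(\omega)-C\nu(\omega),0\}.$$
*There is a hidden $V$-Markov chain with the same initial law on $S$, at most $4m+2$ pieces and at most $(Cm)^{45m}$ hidden states, and there is a coupling of the two processes, such that the following hold. Primes refer to the chain.*

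**G1** *For every statistic $f$ on $\Omega$,*
$$\mathbf E\max_{n\le N}|F'_n(f)-F_n(f)|\le2\delta+\frac{30}{\sqrt m}.$$

**G2** *For every $\psi:S\times\Delta(\Omega)\to[0,1]$ that is convex in its second argument,*
$$\frac1N\,\mathbf E\sum_{n<N}\psi(\mathbf s'_n,\mathbf y'_n)\le\frac1N\,\mathbf E\sum_{n<N}\psi(\mathbf s_n,\mathbf y_n)+\frac5{\sqrt m}.$$

Condition **G2** transfers requirement (i) of the Introduction from the process to the chain: take $\psi(s,y)=\frac12\|y-q^\sigma(\cdot\mid s)\|_1$. An almost sure bound on this distance is transferred by shrinking $V_s$.

The parameter $C$ measures how dispersed the frequencies are. If $\nu$ is uniform and $C=|\Omega|$, then $\delta=0$ for every process. This gives the first corollary.

**Corollary 3.3** *For every $V$-process and every $m\ge16$, there is a hidden $V$-Markov chain with at most $4m+2$ pieces and at most $(|\Omega|m)^{45m}$ hidden states that satisfies **G1** with $\delta=0$, and **G2**.*

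By Proposition 2.6, the order $1/\sqrt m$ cannot be improved, even when the given process is deterministic.

The second corollary is the case $C=1$. We derive it in Step 0 below.

**Corollary 3.4** *Let $\nu$ be the frequency vector of an observed sequence of outcomes, and suppose that some $V$-process satisfies $\mathbf E\|F_N-\nu\|_1\le\eta$. For every $m\ge16$ there is a hidden $V$-Markov chain with at most $4m+2$ pieces and at most $m^{45m}$ hidden states that satisfies **G2** and*
$$\mathbf E|F'_N(f)-\nu(f)|\le\eta+\frac{30}{\sqrt m}\quad\text{for every statistic }f .$$

**Remark 3.5** *Apply Corollary 3.3 to a statistic with random signs. Khintchine's inequality gives $\mathbf E\|F'_N-F_N\|_1\le43\sqrt{|\Omega|/m}$. So $O(|\Omega|/\varepsilon^2)$ pieces reproduce the whole frequency vector within $\varepsilon$ in $\ell_1$, uniformly in $V$ and $N$.*

### 3.2 Anchors

Fix the data of Theorem 3.2. We discard the occurrences of each outcome $\omega$ beyond the quota $CN\nu(\omega)$, by giving stage $n$ the weight

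$$\theta_n=\min\big\{1,\ \max\{CN\nu(\omega_n)-NF_n(\omega_n),0\}\big\}.$$

For an interval $I$ of stages and a function $h$ on $\Omega$, put $G_I(h)=\frac1N\sum_{n\in I}\theta_nh(\omega_n)$. We write $G_n$ when $I=\{0,\dots,n-1\}$. Then

$$G_N=\min(F_N,C\nu),\qquad\mathbf E[1-G_N(1)]=\delta,\qquad\theta_n\le CN\nu(\omega_n).\tag{2}$$

Set $M=10^4Cm^6$ and $\pi(\omega)=\min\{1,M\nu(\omega)\}$.

We look for a small set $A$ of outcomes from which every statistic can be estimated. Restricting $f$ to $A$ and reweighting will not do, since $f$ may vanish on $A$. We therefore allow $f$ to be replaced by another statistic $g$. Geometrically, this amounts to approximating a zonotope by a random sample of its segments, an idea due to Bourgain, Lindenstrauss and Milman (1989).

**Lemma 3.6** *There is a set $A\subseteq\{\nu>0\}$ with $|A|\le4M$ and the following property. Let $w=1/\pi$ on $A$ and $w=0$ elsewhere. For every statistic $f$ there is a statistic $g$, with $g=1$ when $f=1$, such that*
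$$\Delta_f:=\max_I|G_I(f-wg)|\quad\text{satisfies}\quad\mathbf E[\Delta_f^2]\le m^{-4}.$$
*The maximum is over all intervals of stages.*

**Proof.** Outcomes with $\nu(\omega)=0$ have weight zero, and we ignore them. Let $L=16m^2$. Cut the stages into at most $L$ consecutive blocks $B$ of length at most $\lceil N/L\rceil$.

An interval consists of full blocks and of at most two proper parts of blocks. If $B$ has a proper non-empty part $I'$, then $N>L$ and $G_B(1)\le2/L$. In that case

$$|G_{I'}(f-wg)|\le G_B(1)+G_B(w)\le\frac4L+|G_B(1-w)| .$$

Hence

$$\Delta_f\le\sum_B|G_B(f-wg)|+\sum_B|G_B(1-w)|+\frac8L.\tag{3}$$

Consider the Hilbert space of random vectors $u=(u_B)$, with $\|u\|^2=\mathbf E\sum_Bu_B^2$. Put $\xi_\omega=(G_B(\omega)/\nu(\omega))_B$ and

$$\Gamma(h)=\sum_\omega\nu(\omega)h(\omega)\xi_\omega=(G_B(h))_B .$$

By (2),

$$\sum_\omega\nu(\omega)\|\xi_\omega\|^2\le\mathbf E\sum_\omega\frac{G_N(\omega)^2}{\nu(\omega)}\le C.\tag{4}$$

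The compact convex set $\{\Gamma(wg):|g|\le1\}$ has support function $u\mapsto\sum_\omega\nu(\omega)w(\omega)|\langle u,\xi_\omega\rangle|$. So for every statistic $f$, the distance from $\Gamma(f)$ to this set is at most

$$R=\sup_{\|u\|\le1}\sum_\omega\nu(\omega)(1-w(\omega))\,|\langle u,\xi_\omega\rangle| .$$

Now put each $\omega$ in $A$ independently, with probability $\pi(\omega)$. We write $\mathbb E$ for expectation over $A$ and over independent signs $\epsilon_\omega$. Each $w(\omega)$ has mean 1. Only outcomes with $\pi(\omega)<1$ contribute to $R$, and $\sum'$ denotes a sum over them.

We use two standard inequalities (Boucheron, Lugosi and Massart (2013), Section 11.3). Symmetrization states that $\mathbb E\sup_u\sum_i(\mathbb EX_i(u)-X_i(u))\le2\,\mathbb E\sup_u\sum_i\epsilon_iX_i(u)$ for independent processes $X_i$. Contraction states that $\mathbb E\sup_u\sum_i\epsilon_i|t_i(u)|\le\mathbb E\sup_u\sum_i\epsilon_it_i(u)$ for deterministic functions $t_i$. Together with (4), they give

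$$\mathbb ER\le2\,\mathbb E\Big\|{\sum}'\epsilon_\omega\nu(\omega)w(\omega)\xi_\omega\Big\|\le2\Big({\sum}'\frac{\nu(\omega)^2\|\xi_\omega\|^2}{\pi(\omega)}\Big)^{1/2}\le2\sqrt{C/M}.$$

The same variance computation gives $\mathbb E\|\Gamma(1-w)\|^2\le C/M$. Also $\mathbb E|A|\le M$. By Markov's inequality, some $A$ satisfies all of

$$R\le8\sqrt{C/M},\qquad\|\Gamma(1-w)\|\le4\sqrt{C/M},\qquad|A|\le4M .$$

Fix this $A$. Given $f$, choose $g$ with $\|\Gamma(f-wg)\|\le8\sqrt{C/M}$. For $f=1$ the choice $g=1$ qualifies. By (3) and the Cauchy–Schwarz inequality,

$$(\mathbf E\Delta_f^2)^{1/2}\le12\sqrt{LC/M}+\frac8L=\frac{0.98}{m^2}.\qquad∎$$

The elements of $A$ are the *anchors*.

### 3.3 Approximation of $V$-processes

We now prove Theorem 3.2 and Corollary 3.4.

**Step 0: Reductions**

We will construct a chain and a coupling such that, for every statistic $f$,

$$\mathbf E\max_{n\le N}|F'_n(f)-G_n(f)|\le\delta+\frac{30}{\sqrt m}.\tag{5}$$

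Since $|F_n(f)-G_n(f)|\le1-G_N(1)$, this implies **G1**. When $C=1$ we also have $|\nu(f)-G_N(f)|\le1-G_N(1)$ and $2\delta=\mathbf E\|F_N-\nu\|_1$. So (5) implies the estimate of Corollary 3.4 as well.

The hidden state will be a word $\mathbf z_n$. It is empty at stage 0. At stage $n$ at most one letter is appended, as a function of $\omega_0,\dots,\omega_n$ and of fresh independent randomness. We project the sequence of states $(\mathbf s_n,\mathbf z_n)$, with labels that specify $\omega_n$ and the appended letter.

Write $\mathbf P$ for the law before projection, under which $T=N$, and $\mathbf Q$ for the law of the projection. By Lemma 2.4, **the final word $\mathbf z_T$ has the same law under $\mathbf P$ and $\mathbf Q$**. We couple the two processes so that their final words coincide. This coupling does not depend on $f$.

At $x=(s,z)$, the projection draws its outcome from

$$y(x)=\frac1{\gamma(x)}\,\mathbf E_{\mathbf P}\sum_{n<N}1_{\{(\mathbf s_n,\mathbf z_n)=x\}}\,\mathbf y_n .$$

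This is a convex combination of elements of $V_s$. Jensen's inequality and Lemma 2.4 give

$$\mathbf E_{\mathbf Q}\sum_{n<T}\psi(\mathbf s_n,y(\mathbf s_n,\mathbf z_n))\le\mathbf E_{\mathbf P}\sum_{n<N}\psi(\mathbf s_n,\mathbf y_n).\tag{6}$$

From time $T$ on, the chain stays in one extra hidden state and uses a fixed element of each $V_s$. The same elements are used at pairs $(s,z)$ that are never reached. The result is a hidden $V$-Markov chain.

**Step 1: Short horizons**

Suppose that $N<m$. At most $Cm^2$ outcomes satisfy $CN\nu(\omega)\ge1/m$. At each stage, append $\omega_n$ if it is one of them, and a dummy letter otherwise. Then $T=N$ under $\mathbf Q$ as well. The chain has at most $m$ pieces and at most $(Cm^2+1)^m$ hidden states.

At a stage where the outcome is recorded, $|f(\omega'_n)-\theta_nf(\omega_n)|\le1-\theta_n$. At any other stage $\theta_n\le1/m$ by (2), so this difference is at most $1+\theta_n\le1-\theta_n+2/m$. This proves (5), and (6) gives **G2**.

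From now on $N\ge m$, and we put $\lambda=m/N$.

**Step 2: The approximating process**

Take $A$ and $w$ from Lemma 3.6. At stage $n$, after $\omega_n$ is drawn, draw two independent signals.

- The *clock signal* is $+$ with probability $\lambda\theta_n$, is $-$ with probability $\lambda(1-\theta_n)$, and is absent otherwise.
- The *anchor signal* is present with probability $p_n=\lambda\theta_nw(\omega_n)$.

We have $p_n\le\lambda$ if $\pi(\omega_n)=1$, and $p_n\le Cm/M$ otherwise, by (2). So $p_n\le1$.

If at least one signal is present, append a letter that records the clock signal and, when the anchor signal is present, the outcome $\omega_n\in A$. In the latter case we speak of an *anchor letter*. The label of stage $n$ consists of $\omega_n$, $\theta_n$ and the two signals. It takes finitely many values.

Because $\theta_n$ is part of the label, $G_n$ is also defined under $\mathbf Q$, for $n\le T$. Under $\mathbf P$, the conditional law of the signals is a fixed function of $(\omega_n,\theta_n)$. This function factors out of the expected counts of state–label pairs. So under $\mathbf Q$ too, the signals have that conditional law given the past and $(\omega_n,\theta_n)$. By Lemmas 2.4 and 3.6, under both laws,

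$$\mathbf E[T]=N,\qquad\mathbf E[G_T(1)]=1-\delta,\qquad\mathbf E[G_T(w)]\le1+m^{-2}\le1.01.\tag{7}$$

**Step 3: What the word reveals**

Fix a statistic $f$, and let $g$ be given by Lemma 3.6. For a word $z$, let $\kappa(z)$ be its number of clock signals, and let $\Phi(z)$ be the sum of $g$ over its recorded anchors. Under both laws, the processes

$$\frac{\kappa(\mathbf z_n)}m-\frac nN\qquad\text{and}\qquad\frac{\Phi(\mathbf z_n)}m-G_n(wg),$$

stopped at $T$, are martingales. By (7), their terminal second moments are at most $1/m$ and $1.01/m$. Doob's inequality gives, under both laws,

$$\mathbf E\max_{n\le T}\Big|\frac{\kappa(\mathbf z_n)}m-\frac nN\Big|\le\frac2{\sqrt m},\qquad\mathbf E\max_{n\le T}\Big|\frac{\Phi(\mathbf z_n)}m-G_n(wg)\Big|\le\frac{2.1}{\sqrt m}.\tag{8}$$

Under $\mathbf P$, Lemma 3.6 allows us to replace $wg$ by $f$. The main task is to do the same under $\mathbf Q$, whose paths need not be paths of the original process.

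**Step 4: Between two anchor letters**

Stage $n<T$ belongs to the *segment* $\zeta$ if $\zeta$ is the longest prefix of $\mathbf z_n$ that ends with an anchor letter. If there is no such prefix, $\zeta$ is the empty word. A segment is an interval of stages, and only its last stage can carry an anchor signal.

Let $X_\zeta(h)$ be $G_I(h)$ for this interval $I$, and $0$ if the segment does not occur. For a random family $X=(X_\zeta)$, write $\|X\|^2=\mathbf E\sum_\zeta X_\zeta^2$, with a subscript to indicate the law.

**Lemma 3.7** *$\|X(1)+X(w)\|_{\mathbf Q}\le5/\sqrt m$.*

**Proof.** The quantity $mX_\zeta(w)$ is the sum of $p_n$ over the segment. Condition on the past and on $(\omega_n,\theta_n)$. The expected sum of $p_k$ over the stages $k\ge n$ of the current segment equals the expected number of anchor signals at those stages, which is at most 1. Expanding the square, we get under both laws

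$$\|X(w)\|^2\le\frac2{m^2}\,\mathbf E\sum_{n<T}p_n\le\frac{2.02}m.\tag{9}$$

Under $\mathbf P$ we have $X_\zeta(1)\le X_\zeta(w)+\Delta_1$ and $\sum_\zeta X_\zeta(1)\le1$. Therefore

$$\sum_\zeta X_\zeta(1)^2\le\sum_\zeta X_\zeta(1)X_\zeta(w)+\Delta_1\le\frac12\sum_\zeta X_\zeta(1)^2+\frac12\sum_\zeta X_\zeta(w)^2+\Delta_1 .$$

It follows that $\|X(1)\|_{\mathbf P}^2\le2.02/m+2/m^2$, so $\|X(1)\|_{\mathbf P}\le1.5/\sqrt m$.

The clock transfers this bound to $\mathbf Q$. Let $k_\zeta$ be the number of $+$ signals in the segment $\zeta$. Under both laws, $k_\zeta-mX_\zeta(1)$ is a sum of martingale differences, with second moment at most $m\,\mathbf E[X_\zeta(1)]$. By (7), $\|k/m-X(1)\|\le1/\sqrt m$ under both laws. The family $k$ is a function of the final word, so $\|k\|_{\mathbf P}=\|k\|_{\mathbf Q}$. Hence

$$\|X(1)\|_{\mathbf Q}\le\|X(1)\|_{\mathbf P}+\frac2{\sqrt m}\le\frac{3.5}{\sqrt m}.$$

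Combine this with (9). ∎

**Step 5: Regeneration**

We show that

$$\mathbf E_{\mathbf Q}\max_{n\le T}|G_n(f-wg)|\le\frac{16}{\sqrt m}.\tag{10}$$

Put $Y_\zeta=X_\zeta(f-wg)$, and let $\zeta_0,\zeta_1,\dots$ be the successive segments. For $j\ge1$, the last letter of $\zeta_j$ records an outcome $\omega$, and the segment starts at the pair $(\omega^+,\zeta_j)$. This pair is determined by $\zeta_j$. By the strong Markov property under $\mathbf Q$, the conditional expectation of $Y_{\zeta_j}$, given the past at the start of the segment, is $\varphi(\zeta_j)$, where

$$\varphi(\zeta)=\frac{\mathbf E_{\mathbf Q}[Y_\zeta]}{\mathbf Q(\zeta\text{ occurs})}.$$

The same holds for $j=0$ if we condition on the trivial $\sigma$-field.

Each $Y_\zeta$ is a linear function of the counts of state–label pairs, so it has the same mean under $\mathbf P$ and $\mathbf Q$. If $J$ is the number of segments, then

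$$\mathbf E_{\mathbf Q}\sum_j|\varphi(\zeta_j)|=\sum_\zeta|\mathbf E_{\mathbf P}[Y_\zeta]|\le\mathbf E_{\mathbf P}[J\Delta_f].$$

Under $\mathbf P$, the conditional mean of $J$ given all the outcomes is at most $1+mG_N(w)\le1+m+m\Delta_1$. By Lemma 3.6, the right-hand side above is at most $(1+m)m^{-2}+m^{-3}\le1/\sqrt m$.

Now split $G_n(f-wg)$ into complete segments and a remainder:

$$\max_{n\le T}|G_n(f-wg)|\le\sum_j|\varphi(\zeta_j)|+\max_i\Big|\sum_{j\le i}\big(Y_{\zeta_j}-\varphi(\zeta_j)\big)\Big|+\max_\zeta\big(X_\zeta(1)+X_\zeta(w)\big).$$

The middle term is the maximum of a martingale, and $|Y_\zeta|\le X_\zeta(1)+X_\zeta(w)$. By Doob's inequality and Lemma 3.7, its expectation is at most $10/\sqrt m$. By Lemma 3.7 again, the last term has expectation at most $5/\sqrt m$. This proves (10).

**Step 6: Comparing the two processes**

We use the coupling of Step 0, with primes for the process of law $\mathbf Q$, and with $T$ its terminal time. Put

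$$U=\max_{n\le N}\Big|G_n(f)-\frac{\Phi(\mathbf z_n)}m\Big|,\qquad W=\max_{n\le N}\Big|\frac nN-\frac{\kappa(\mathbf z_n)}m\Big|,$$

and define $U'$ and $W'$ likewise, with maxima over $n\le T$. By (8), (10) and Lemma 3.6,

$$\mathbf E[U+U']\le\frac{21}{\sqrt m},\qquad\mathbf E[W+W']\le\frac4{\sqrt m}.$$

Let $D'=T/N-G'_T(1)$ be the total discarded weight. By (7), $\mathbf E[D']=\delta$. Whenever $\mathbf z'_n=\mathbf z_k$, with $n\le T$ and $k\le N$, we have

$$|F'_n(f)-G_k(f)|+\frac{|n-k|}N\le D'+U+U'+W+W'.\tag{11}$$

Let $n\le N$. If $n\le T$, then $\mathbf z'_n$ is a prefix of the common final word, so it equals $\mathbf z_k$ for some $k$. The left-hand side of (11) then bounds $|F'_n(f)-G_n(f)|$. If $n>T$, then

$$|F'_n(f)-G_n(f)|\le|F'_T(f)-G_N(f)|+\frac{N-T}N,$$

and (11) applies because $\mathbf z'_T=\mathbf z_N$. Taking expectations,

$$\mathbf E\max_{n\le N}|F'_n(f)-G_n(f)|\le\delta+\frac{25}{\sqrt m}.\tag{12}$$

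The equality of the final words also gives $\mathbf E|T-N|/N\le\mathbf E[W+W']\le4/\sqrt m$.

**Step 7: Conclusion**

It remains to bound the length of the word. Under $\mathbf P$, given all the outcomes, the number of signals is a sum of independent Bernoulli variables with mean $m+mG_N(w)$. This mean is at most $3m$ when $\Delta_1\le1$. By Chebyshev's inequality and Lemma 3.6, the final word has more than $4m$ letters with probability at most $3/m+m^{-4}\le1/\sqrt m$. The same is true under $\mathbf Q$.

Modify the chain by sending it to the extra hidden state as soon as its word would exceed $4m$ letters. The modified chain agrees with the previous one outside an event of probability at most $1/\sqrt m$. This adds at most $2/\sqrt m$ to (12), which proves (5). Condition **G2** follows from (6), since the stages after $T$ cost at most $4/\sqrt m$ and the modification costs at most $1/\sqrt m$.

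The modified chain has at most $4m+2$ pieces. There are at most $3(|A|+1)\le Cm^{11}$ letters, so there are at most $(Cm^{11})^{4m+1}\le(Cm)^{45m}$ hidden states. ∎

### 3.4 The number of hidden states

In the basic problem, $O(\varepsilon^{-2})$ hidden states were enough. Under general constraints exponentially many are needed, even for a sequence whose frequencies some $V$-process reproduces exactly.

**Proposition 3.8** *Let $C$ and $r$ be positive integers. There are $S$ and $V$, with $\Omega=S$, a distribution $\nu$, and a $V$-process with $F_N\le C\nu$ a.s., such that the following holds. For every hidden $V$-Markov chain with the same initial state and at most $(2C)^{r/8-2}$ hidden states, and for every coupling,*
$$\max_{|f|\le1}\mathbf E|F'_N(f)-F_N(f)|\ge\frac1{16\sqrt r}\qquad\text{and}\qquad\mathbf E\|F'_N-F_N\|_1\ge\frac1{16}.$$
*For $C=1$, the process satisfies $F_N=\nu$ a.s.*

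**Proof.** Put $b=2C$, and arrange $r$ stations on a circle. Station $i$ has two *gates* $\alpha_i$ and $\beta_i$, and $b$ *rooms*, which are grouped in pairs of partners. The constraints are as follows.

- From a room, any lottery over the gates of the next station is allowed.
- From $\beta_i$, any lottery over the rooms of station $i$ is allowed.
- From $\alpha_i$, only the uniform lottery over these rooms is allowed.

Start in a room of station $r$ and take $N=4r$, so that every $V$-process makes exactly two laps.

The given process uses the gates $\alpha_i$ in the first lap. In the second lap it uses the gates $\beta_i$, and at each station it enters the partner of the room visited before. It visits each gate once. It visits each room at most once, and does so with probability $1/C$. Hence $F_N\le C\nu$ for $\nu=\mathbf E[F_N]$.

Call a station *matched* if the two laps use different gates and partner rooms. This property depends only on the visit counts, and the given process matches every station.

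Consider a hidden $V$-Markov chain with $K$ hidden states. Let $E$ be the event that it matches at least $3r/4$ stations. At the end of the first lap, its full state $x$ takes at most $bK$ values. Let $\mu$ be the law of the first lap, and $\mu_x$ the law of the second lap given $x$. The laps are independent given $x$, so

$$\Pr(E)\le\sum_x(\mu\otimes\mu_x)(E).$$

Under $\mu\otimes\mu_x$, reveal the two laps station by station. At station $i$, reveal the gates first. If they differ, reveal the room after $\beta_i$, and then the room after $\alpha_i$, which is conditionally uniform. So each station is matched with conditional probability at most $1/b$. The number $J$ of matched stations thus satisfies $\mathbf E[b^J]\le(2-1/b)^r$. Since $2-1/b\le b^{5/8}$ for every even $b$,

$$(\mu\otimes\mu_x)(E)\le(2-1/b)^rb^{-3r/4}\le b^{-r/8}.$$

For $K\le b^{r/8-2}$ we obtain $\Pr(E)\le1/2$.

Outside $E$, at least $r/4$ stations are unmatched. At each of them the visit counts of the two processes differ in at least two states, because the totals at a station are equal. So with probability at least $1/2$, the integer vector $N(F'_N-F_N)$ has at least $r/2$ non-zero coordinates. This gives the second bound. For a statistic with random signs, Khintchine's inequality gives an expected error of at least $\frac12\cdot\frac{\sqrt r}2\cdot\frac1{4r}$, which is the first bound. ∎

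Consider processes with $F_N\le C\nu$, and a small accuracy $\varepsilon$. By Theorem 3.2 and Proposition 3.8, the logarithm of the number of hidden states needed in the worst case lies between absolute constant multiples of

$$\varepsilon^{-2}\log(2C)\qquad\text{and}\qquad\varepsilon^{-2}\log(C/\varepsilon).$$

These have the same order when $C\ge1/\varepsilon$. For $C=1$ they differ by a factor of order $\log(1/\varepsilon)$, and we do not know which is correct. The second bound of the proposition shows that the conclusion of Corollary 3.4 cannot be strengthened to $\ell_1$ closeness with a number of hidden states that is independent of $S$.

## References

[1] van Aardenne-Ehrenfest T. and de Bruijn N.G. (1951) Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217

[2] Altman E. (1999) Constrained Markov Decision Processes, Chapman and Hall

[3] Boucheron S., Lugosi G. and Massart P. (2013) Concentration Inequalities, Oxford University Press

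[4] Bourgain J., Lindenstrauss J. and Milman V. (1989) Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141

[5] Brázdil T., Brožek V., Chatterjee K., Forejt V. and Kučera A. (2011) Two views on multiple mean-payoff objectives in Markov decision processes. *IEEE Symposium on Logic in Computer Science*

[6] Brunick G. and Shreve S. (2013) Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 23:1584–1628

[7] Carr P. (1998) Randomization and the American put. *Review of Financial Studies*, 11:597–626

[8] Chen F., Lovász L. and Pak I. (1999) Lifting Markov chains to speed up mixing. *ACM Symposium on Theory of Computing*, 275–281

[9] Derman C. and Strauch R.E. (1966) A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278

[10] Hansen K.A., Ibsen-Jensen R. and Koucký M. (2016) The Big Match in small space. *Symposium on Algorithmic Game Theory*

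[11] Holroyd A.E. and Propp J. (2010) Rotor walks and Markov chains. *Contemporary Mathematics*, 520:105–126

[12] Krass D. and Vrieze O.J. (2002) Achieving target state-action frequencies in multichain average-reward Markov decision processes. *Mathematics of Operations Research*, 27:545–566

[13] Laroche R., Tachet des Combes R. and Buckman J. (2022) Non-Markovian policies occupancy measures, arXiv:2205.13950

[14] Lazzati F. and Metelli A.M. (2025) Imitation learning as return distribution matching, arXiv:2509.12026

[15] Mannor S. and Tsitsiklis J.N. (2005) On the empirical state-action frequencies in Markov decision processes under general policies. *Mathematics of Operations Research*, 30:545–561

[16] Mutti M., De Santi R., De Bartolomeis P. and Restelli M. (2023) Convex reinforcement learning in finite trials. *Journal of Machine Learning Research*, 24:1–42

[17] Rosenberg D., Solan E. and Vieille N. (2004) Approximating a sequence of observations by a simple process. *Annals of Statistics*, 32:2742–2775 (preprint version, March 2002)

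[18] Santos P.P., Vital F., Sardinha A. and Melo F.S. (2026) Risk-aware general-utility Markov decision processes, arXiv:2607.09298

[19] Szarek S.J. (1976) On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208
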